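\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\ep{\varepsilon}
\def\te{\theta}
\def\A{{\mathcal A}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{On the maximization of the distance between convex regions up to
rigid motions, and the two least congruent convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare plane convex sets of equal perimeter by the $L^2$ distance between
their support functions, minimized over rigid motions. We show that the two
sets that are hardest to superpose are a line segment and an equilateral
triangle. This follows from a sharp upper bound for the distance between two
arbitrary sets. The same bound shows that the shape farthest from a given set
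is a segment or an equilateral triangle under an explicit condition, which
holds for every set with a rotational symmetry. Some condition is needed: we
exhibit a set whose farthest shape is the square.
\end{abstract}

\section{Introduction}
Take two convex sets of the same perimeter in the plane, and move one of them
until it matches the other as well as possible in the $L^2$ distance of
support functions. For which pair is the remaining discrepancy largest? One
might expect the thinnest set and the roundest one, that is, a line segment
(or ``needle'') and a disc. We prove that the answer is a needle and an
equilateral triangle.

The question comes from the work of Harrell and Henrot \cite{HH}. They
consider convex sets with a given perimeter and Steiner point. They show that
a family of convex quadratic functionals can be maximized only by triangles
and needles, and they identify the set farthest from a given one as a needle,
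for both the $L^2$ and the Hausdorff distance. Earlier, McMullen \cite{McM}
had computed the Hausdorff diameter of the same class, which is attained by
two perpendicular needles. These two needles are congruent, so their distance
reflects only a difference of position. To measure differences of shape one
has to minimize over motions. Best $L^2$ approximation by a moved convex body
was studied by Arnold \cite{Arn}, but we know of no earlier work on the
largest value of the resulting distance. The analogous question for the
Banach--Mazur distance between plane convex sets is open
\cite[Section 3.1]{LS}.

Minimizing over rotations destroys the convexity of the functional, on which
the reduction to triangles and needles in \cite{HH} depends. The reduction
itself becomes false, since the farthest shape can be a square. We replace it
by an inequality valid for all pairs of sets, in which equality can hold only
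for the regular polygons with two, three or four sides. This inequality
answers the question above completely. It also determines the shape farthest
from any set whose second or third Fourier coefficient is not too large. It
does not determine the farthest shape for every set; see Remark \ref{open}.

Our tool is the Fourier series of the support function \cite{Gro}, and we
borrow two ideas. The first is a group of inequalities between Fourier
coefficients, which in the language of bounded analytic functions are due to
Carlson \cite{Car}. The second is to estimate an energy by Hermite
interpolation of its kernel, as done by Yudin \cite{Yud} and by Cohn and Kumar
\cite{CK}. One case of the proof ends with the evaluation of explicit
functions at ten points, which can be checked on a calculator. The results of
\cite{HH} are not used.

Section \ref{sec2} contains the notation, the estimates on Fourier
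coefficients and, in Subsection \ref{secmain}, the main inequality. In Section
\ref{sec3} we apply it, first to the shape farthest from a given set and then
to the most distant pair.

\section{Notation and preliminary results}\label{sec2}
\subsection{Notation}
As in \cite{HH}, $\A$ is the class of compact convex sets in the plane with
perimeter $2\pi$ and Steiner point at the origin. The perimeter of a segment
is twice its length. If $h_K$ is the support function of $K\in\A$, then
$\mu_K:=(h_K''+h_K)/2\pi$ is a probability measure on the circle. Its moments
$$R_k:=\int e^{ik\te}\,d\mu_K(\te)$$
satisfy $R_1=0$, and
\begin{equation}\label{fourier}
h_K(\te)=1+\sum_{|k|\ge2}\frac{R_k}{1-k^2}\,e^{-ik\te}.
\end{equation}
Conversely, each probability measure with vanishing first moment comes from
exactly one $K\in\A$. Rotating $K$ by $\alpha$ multiplies $R_k$ by
$e^{ik\alpha}$. Throughout, we write
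$$r=|R_2|,\qquad s=|R_3|,\qquad t=|R_4|,\qquad v=|R_5|,\qquad \sigma=1-s .$$

We fix a second set $C\in\A$, with moments $C_k$, and put
$w_k:=1000/(k^2-1)^2$. The factor $1000$ only makes the constants easier to
read. Define
$$E(K):=\sum_{k\ge2}w_k|R_k|^2,\qquad
\Phi(\alpha):=\sum_{k\ge2}w_k\,\Re\big(R_k\overline{C_k}e^{ik\alpha}\big),
\qquad N(K):=\max_\alpha\Phi(\alpha).$$
Since $\Phi$ has mean zero, $N(K)\ge0$. The functional to be maximized is
$$J(K):=E(K)-2N(K).$$
It is unchanged if $K$ or $C$ is rotated. Its relation to the distance is
given in \eqref{dJ} below.

Let $\Pi_n\in\A$ be the regular $n$-gon, placed so that its $k$th moment is
$1$ if $n$ divides $k$ and $0$ otherwise. We write $\Sigma=\Pi_2$ for the
needle, $\Delta=\Pi_3$ for the equilateral triangle, $Q=\Pi_4$ for the square,
and $B$ for the unit disc. The partial fraction expansion of the cotangent
gives
\begin{equation}\label{En}
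E_n:=E(\Pi_n)=\sum_{j\ge1}w_{nj}
=1000\Big(\frac{\pi^2}{4n^2\sin^2(\pi/n)}+\frac{\pi}{4n}\cot\frac\pi n
-\frac12\Big).
\end{equation}
Thus
$$E_2=116.8502\ldots,\quad E_3=16.6908\ldots,\quad E_4=4.7746\ldots,\quad
E_6=0.8805\ldots$$
Isolating the first term of $\Phi$ when $K=\Pi_n$, we get
\begin{equation}\label{Nn}
\big|N(\Pi_n)-w_n|C_n|\big|\le E_n-w_n .
\end{equation}

\subsection{Conditions on the moments}
\begin{lemma}\label{moments}
The moments of a probability measure with $R_1=0$ satisfy
\begin{gather}
|R_k|^2+|R_{k+1}|^2\le1\quad\text{for all }k,\label{bessel}\\
s\le1-r^2,\qquad |R_4-R_2^2|\le1-r^2-\frac{s^2}{1+r},\label{m34}\\
|R_5-2R_2R_3|\le1-r^2-s^2,\qquad |R_6-R_3^2|\le1-s^2.\label{m56}
\end{gather}
\end{lemma}
\begin{proof}
In $L^2$ of the measure, the unit vectors $e_k=e^{ik\te}$ satisfy
$\langle e_j,e_k\rangle=R_{j-k}$. Consecutive ones are orthogonal, so
\eqref{bessel} is Bessel's inequality for $e_0$. For any orthogonal projection
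$P$, the Cauchy--Schwarz inequality gives
$$|R_k-\langle Pe_k,Pe_0\rangle|^2\le(1-\|Pe_k\|^2)(1-\|Pe_0\|^2).$$
For $k=3,5,6$ we project onto the span of $\{e_1,e_2\}$, $\{e_2,e_3\}$,
$\{e_3\}$ respectively, and obtain the stated bounds.

For $k=4$ we may rotate so that $R_2=r$. The case $r=1$ is that of a needle
and is clear. If $r<1$, we project onto the span of the orthonormal vectors
$e_2$ and $(e_1\pm e_3)/\sqrt{2(1\pm r)}$. Then
$$\langle Pe_4,Pe_0\rangle=r^2-\frac{rR_3^2}{1-r^2},\qquad
\|Pe_4\|^2=\|Pe_0\|^2=r^2+\frac{s^2}{1-r^2},$$
and the triangle inequality completes the proof.
\end{proof}

Near the needle and the equilateral triangle we need to control all the
moments.

\begin{lemma}\label{diff}
If $R_n=\rho\ge0$, then
\begin{equation}\label{mult}
|R_{nj}-\rho|\le(j^2-1)(1-\rho)\qquad(j\ge1).
\end{equation}
Moreover, for every $K\in\A$ and $j\ge1$,
\begin{equation}\label{nonmult}
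|R_{3j+1}|\le jr+j(j+1)\sigma,\qquad |R_{3j+2}|\le(j+1)r+j(j+1)\sigma .
\end{equation}
\end{lemma}
\begin{proof}
For every integer $k$,
$$|R_{k+n}-2R_k+R_{k-n}|\le\int(2-2\cos n\te)\,d\mu_K=2(1-\rho).$$
Let $(x_j)$ be a sequence whose second differences have modulus at most
$2(1-\rho)$. Its second divided differences are averages of halves of second
differences. Hence $x_j$ differs from the affine function interpolating the
sequence at two integers $a\neq b$ by at most $(1-\rho)|(j-a)(j-b)|$.

Taking $x_j=R_{nj}$ and $a,b=\pm1$ gives \eqref{mult}. Next rotate so that
$R_3=s$, and take $x_j=R_{3j+1}$, $a=0$, $b=-1$. This gives
$|R_{3j+1}+j\overline{R_2}|\le j(j+1)\sigma$ for all integers $j$, and
\eqref{nonmult} follows because $R_{-k}=\overline{R_k}$.
\end{proof}

\subsection{The quadratic term}
The following bound for $E$ is exact for $\Sigma$, $\Delta$ and $Q$
simultaneously.

\begin{proposition}\label{energy}
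For every $K\in\A$,
\begin{equation}\label{Y}
E(K)-E_4\le Y:=f_2r^2+f_3s^2-f_4(1-t^2)+f_5v^2,
\end{equation}
where $f_4=3.2819\ldots$, $f_5=0.5918\ldots$, and
$$f_2=E_2-E_4=112.075\ldots,\qquad f_3=E_3-E_4+f_4=15.198\ldots$$
\end{proposition}
\begin{proof}
For $0\le\te\le2\pi$ put $\psi=\pi-\te$ and
$\kappa=(2\psi\sin\psi-\psi^2\cos\psi)/8$. As a distribution on the circle,
$$\Big(\frac{d^2}{d\te^2}+1\Big)^2\kappa=\pi\delta_0-\cos\te
=\frac12+\sum_{k\ge2}\cos k\te .$$
Hence $1000(\kappa-\frac12)$ equals $\sum_{k\ge2}w_k\cos k\te$ plus a multiple
of $\cos\te$. From now on we regard $\kappa$ as a function of $x=\cos\te$.
Since $R_1=0$,
\begin{equation}\label{double}
E(K)=1000\iint\Big(\kappa(\cos(\te-\te'))-\frac12\Big)\,
d\mu_K(\te)\,d\mu_K(\te').
\end{equation}
We have $\kappa'(x)=(2+\psi^2)/8$, and $\psi^2=4\arcsin^2\sqrt{(1+x)/2}$ is a
power series in $1+x$ with nonnegative coefficients. Therefore
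$\kappa^{(6)}\ge0$ on $(-1,1)$.

Let $p=\sum_{k=0}^5p_kx^k$ be the polynomial that matches the six values
$$\kappa(-1)=0,\quad\kappa(-\tfrac12)=\frac{\sqrt3\pi}{24}-\frac{\pi^2}{144},
\quad\kappa(0)=\frac\pi8,\quad\kappa(1)=\frac{\pi^2}8,$$
$$\kappa'(-\tfrac12)=\frac14+\frac{\pi^2}{72},\qquad
\kappa'(0)=\frac14+\frac{\pi^2}{32}.$$
By the remainder formula, for each $x\in[-1,1]$ there is $\xi\in(-1,1)$ with
$$\kappa(x)-p(x)=\frac{\kappa^{(6)}(\xi)}{6!}\,(x^2-1)\,x^2\,(x+\tfrac12)^2
\le0 .$$
Write $1000(p(\cos\te)-\frac12)=\sum_{k=0}^5f_k\cos k\te$. Then
\eqref{double} gives
$$E(K)\le f_0+f_2r^2+f_3s^2+f_4t^2+f_5v^2 .$$
Equality holds for $\Sigma$, $\Delta$ and $Q$, because for these sets only
interpolation nodes occur in \eqref{double}. Thus $E_2=f_0+f_2+f_4$,
$E_3=f_0+f_3$ and $E_4=f_0+f_4$. Finally, eliminating $p_0,\dots,p_3$ from the
interpolation conditions leaves
$$p_5-2p_4=1-\pi+\frac{4\sqrt3\pi}9-\frac{7\pi^2}{216},\qquad
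8p_4-7p_5=3-2\pi+\frac{25\pi^2}{72}.$$
These equations determine $f_4=1000p_4/8$ and $f_5=1000p_5/16$.
\end{proof}

Since $v^2\le1-t^2$ by \eqref{bessel}, we also have
\begin{equation}\label{Y2}
Y\le f_2r^2+15.2\,s^2-2.69\,(1-t^2).
\end{equation}

\subsection{The main inequality}\label{secmain}
\begin{theorem}\label{main}
For all $K,C\in\A$,
$$J(K)\le\max\{J(\Sigma),\,J(\Delta),\,E_4\}.$$
The inequality is strict unless $K$ is a needle, an equilateral triangle or a
square.
\end{theorem}

\begin{proof}
Write the right side as $E_4+m$ with $m\ge0$, and put
$$X:=2N(K)+m,\qquad g:=E_3-E_4=11.9161\ldots$$
By Proposition \ref{energy}, it suffices to prove that $X\ge Y$, with strict
inequality outside the three exceptional shapes. We first derive four lower
bounds for $X$, and then distinguish four cases according to $(r,s)$.

The definition of $m$ gives
\begin{equation}\label{N23}
2N(\Sigma)\ge f_2-m,\qquad 2N(\Delta)\ge(g-m)_+ ,
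\end{equation}
where $a_+=\max(a,0)$. By \eqref{Nn} it follows that
\begin{equation}\label{C23}
w_2|C_2|\ge50.29-\frac m2,\qquad w_3|C_3|\ge4.89-\frac m2 .
\end{equation}

Write $N=N(K)$ and $a_k=w_k|C_k||R_k|$. If $N>0$, then
$(N-\Phi)\,d\alpha/(2\pi N)$ is a probability measure. Its first moment
vanishes, and its $k$th moment has modulus $a_k/2N$ for $k\ge2$. The first
inequality of \eqref{m34}, applied to this measure, gives
$$2N\ge\varphi(a_2,a_3),\qquad\text{where}\quad
\varphi(a,b):=\frac b2+\sqrt{a^2+\frac{b^2}4}.$$
This also holds if $N=0$, since then $\Phi\equiv0$. On the positive quadrant
both partial derivatives of $\varphi$ lie in $[0,1]$. Hence
$X\ge\varphi(a_2+\frac m2,a_3+\frac m2)$, and \eqref{C23} yields
\begin{equation}\label{X1}
X\ge\varphi(50.29\,r,\ 4.89\,s)\ge50.29\,r .
\end{equation}

Next let $n=2$ or $3$. Rotate $K$ so that $R_n=\rho\ge0$, and rotate $C$ so
that $N(\Pi_n)=\sum_jw_{nj}\Re\,C_{nj}$. In this position define
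$$\ep_n:=2\sum_{j\ge2}w_{nj}|R_{nj}-\rho| .$$
The mean of $\Phi$ over the $n$ angles $2\pi l/n$ is
\begin{equation}\label{mean}
\sum_{j\ge1}w_{nj}\Re\big(R_{nj}\overline{C_{nj}}\big)
\ge\rho N(\Pi_n)-\frac{\ep_n}2 .
\end{equation}
For $n=2$, this and \eqref{N23} give
\begin{equation}\label{X2}
X\ge f_2r-\ep_2 .
\end{equation}
For $n=3$, the value $\Phi(2\pi l/3)$ differs from the mean \eqref{mean} by
$\Re(Ze^{2\pi il/3})$, where, with congruences taken modulo $3$,
$$Z=\sum_{k\equiv1}w_kR_k\overline{C_k}+\sum_{k\equiv2}w_k\overline{R_k}C_k
\qquad(k\ge2).$$
One of these three differences is at least $|Z|/2$. Moreover
$$|Z|\ge a_2-\tau,\qquad\text{where}\quad
\tau:=\sum_{j\ge1}(a_{3j+1}+a_{3j+2}).$$
Therefore $X\ge m+s(g-m)_+-\ep_3+(a_2-\tau)_+$. We deduce
\begin{align}
X&\ge gs-\ep_3,\label{X3}\\
X&\ge g\min\Big(s,1-\frac r2\Big)-\ep_3+50.29\,r-\tau .\label{X4}
\end{align}
For \eqref{X4} we used \eqref{C23} and the fact that
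$m(1-\frac r2)+s(g-m)_+$ is smallest at $m=0$ or at $m=g$.

\medskip\noindent
{\it Case 1: $r\ge1/4$.} If $r=1$, then $K$ is a needle and $X\ge f_2=Y$. Let
$r<1$. By \eqref{Y2} and \eqref{X2},
$$X-Y\ge112\,r(1-r)-15.2\,s^2-\ep_2 .$$
We shall use $s\le1-r^2$ and $15.2(1-r^2)^2\le18.1(1-r)$. The latter holds
because $(1-r)(1+r)^2\le32/27$.

From \eqref{mult} we get
$$\ep_2\le2(1-r)\sum_{j\ge2}(j^2-1)w_{2j}
=2000\Big(\frac12-\frac{3\pi^2}{64}\Big)(1-r)\le74.8\,(1-r).$$
Thus $X-Y\ge(1-r)(112r-92.9)$, which is positive for $r\ge0.85$.

For $1/4\le r\le0.85$ we use \eqref{m34} for $j=2$, and the bound
$|R_{2j}-r|\le1+r$ for $j\ge3$:
$$\ep_2\le8.9\Big(r(1-r)+1-r^2-\frac{s^2}{1+r}\Big)+2.6\,(1+r).$$
The sum of this bound and $15.2s^2$ increases with $s$, so we may replace $s$
by $1-r^2$. We obtain
$$\frac{X-Y}{1-r}\ge112\,r-18.1-8.9\,r(2+r)-2.6\,\frac{1+r}{1-r}.$$
The right side is concave. It exceeds $0.5$ at $r=1/4$ and $23$ at $r=0.85$,
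so it is positive on the whole interval.

\medskip\noindent
{\it Case 2: $r\le1/4$ and $s\le0.4$.} By \eqref{m34}, $t\le1-0.8s^2$, and so
$1-t^2\ge1.49s^2$. Then \eqref{Y2} gives
$$Y\le112.08\,r^2+11.2\,s^2\le112.08\,r^2+4.48\,s<9 .$$
Suppose $(r,s)\ne(0,0)$. By \eqref{X1}, $X>0$ and
$X\ge(50.29r)^2/X+4.89s$. If we had $X\le Y$, it would follow that
$X\ge280r^2+4.89s>Y$, a contradiction.

If $r=s=0$, then $Y\le-2.69(1-t^2)\le0\le X$. Equality requires $t=1$. In that
case $\mu_K$ is carried by four equally spaced points. Their masses are equal
because $R_1=R_2=R_3=0$, so $K$ is a square.

\medskip\noindent
{\it Case 3: $s\ge0.96$.} If $s=1$, then $K$ is an equilateral triangle and
$X\ge g=Y$. Let $0<\sigma\le0.04$. Then $r\le\sqrt\sigma\le0.2$ by
\eqref{m34}. Lemma \ref{diff} gives $t\le r+2\sigma$, $v\le2r+2\sigma$, and
\begin{align*}
\ep_3&\le2\sigma\sum_{j\ge2}(j^2-1)w_{3j}\le14.27\,\sigma,\\
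\tau&\le r\sum_{j\ge1}\big(jw_{3j+1}+(j+1)w_{3j+2}\big)
+\sigma\sum_{j\ge1}j(j+1)(w_{3j+1}+w_{3j+2})\\
&\le11\,r+25\,\sigma .
\end{align*}
Since $f_3-f_4=g$, the definition \eqref{Y} yields
$$Y\le g-30.39\,\sigma+D(r),\qquad D(r):=118\,r^2+18\,r\sigma+31\,\sigma^2 .$$
Combining this with \eqref{X3} and \eqref{X4}, we find
$$X-Y\ge4.2\,\sigma-D(r)+\big(39.29\,r-25\,\sigma-6(r-2\sigma)_+\big)_+ .$$
If $r\le2\sigma/3$, then $D(r)\le96\sigma^2\le3.84\sigma$. If
$r=2\sigma/3+\eta$ with $\eta>0$, then $D(r)\le3.84\sigma+28\eta$, while the
last term is at least $33\eta$. Either way $X-Y\ge0.36\sigma>0$.

\medskip\noindent
{\it Case 4: $r\le1/4$ and $0.4\le s\le0.96$.} Put $z=s^2$. By Lemma
\ref{moments}, in the position $R_3=s$,
$$t\le1-z+zr,\qquad v\le1-z+2r,\qquad|R_6-s|\le\sigma(1+2s).$$
Applying \eqref{bessel} to $C$ and to $K$, together with the Cauchy--Schwarz
inequality, we get
$$\tau\le\sqrt{w_4^2t^2+w_5^2v^2}+\sum_{j\ge2}w_{3j+1}
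\le\sqrt{w_4^2t^2+w_5^2v^2}+0.61 .$$
We now bound $Y,\tau,\ep_3$ from above by explicit functions
$Y^*,\tau^*,\ep^*$, in two ranges of $s$.

\smallskip
(a) For $0.4\le s\le0.75$, put $T=1-z+0.6r$. We use $v^2\le1-t^2$, $t\le T$,
and $|R_{3j}-s|\le1+s$ for $j\ge3$:
\begin{align*}
Y^*&=112.08\,r^2+15.2\,z-2.69\,(1-T^2),\\
\tau^*&=\sqrt{w_5^2+(w_4^2-w_5^2)T^2}+0.61,\\
\ep^*&=1.633\,\sigma(1+2s)+0.5\,(1+s).
\end{align*}

(b) For $0.75\le s\le0.96$, put $T=1-z+r$ and $V=1-z+2r$. We use $t\le T$,
$v\le V$, the bound \eqref{mult} for $j=3,4$, and $|R_{3j}-s|\le2$ for
$j\ge5$:
\begin{align*}
Y^*&=112.08\,r^2+15.2\,z-3.28\,(1-T^2)+0.6\,V^2,\\
\tau^*&=\sqrt{w_4^2T^2+w_5^2V^2}+0.61,\\
\ep^*&=1.633\,\sigma(1+2s)+3.97\,\sigma+0.18 .
\end{align*}

By \eqref{X1}, \eqref{X3} and \eqref{X4}, $X$ is at least each of
\begin{gather*}
L_0=50.29\,r,\qquad L_1=11.916\,s-\ep^*,\\
L_2=11.916\min\Big(s,1-\frac r2\Big)-\ep^*+50.29\,r-\tau^* .
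\end{gather*}
In each range, the differences $L_i-Y^*$ are concave functions of $(z,r)$.
Indeed, $Y^*$ and $\tau^*$ are convex. In (a) the minimum in $L_2$ equals $s$,
and $11.916s-\ep^*$ is an affine function of $z$ plus a positive multiple of
$\sqrt z$. In (b) the function $-\ep^*$ already has this form, and the minimum
is concave. It therefore suffices to evaluate the functions at a few points.
In the table, $Y^*$ is rounded up and the $L_i$ are rounded down.

\begin{center}
\begin{tabular}{c|cc|r|rrr}
range&$s$&$r$&$Y^*$&$L_0$&$L_1$&$L_2$\\ \hline
(a)&0.40&0.050&2.06&2.51&2.30&\\
(a)&0.40&0.250&9.39&12.57&&\\
(a)&0.54&0.083&4.07&4.17&4.10&4.11\\
(a)&0.54&0.250&10.73&12.57&&12.14\\
(a)&0.75&0.064&6.93&&7.04&7.04\\
(a)&0.75&0.250&13.80&&&16.03\\ \hline
(b)&0.75&0.060&6.68&&6.74&6.73\\
(b)&0.75&0.250&14.36&&&15.24\\
(b)&0.96&0.022&10.83&&10.90&10.91\\
(b)&0.96&0.250&18.29&&&20.08
\end{tabular}
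\end{center}

In the $(z,r)$ plane, consider the three rectangles given by $0\le r\le1/4$
and $s\in[0.4,0.54]$, $[0.54,0.75]$, $[0.75,0.96]$. Use the rows (a) for the
first two and the rows (b) for the third. Cut each rectangle along the segment
joining its two tabulated points with $r<1/4$.

On this segment $L_1>Y^*$, by concavity. The inequality persists below the
segment, because $Y^*$ increases with $r$ and $L_1$ does not depend on $r$.
The part above the segment is a trapezoid whose four vertices are tabulated.
There concavity gives $L_0>Y^*$ for the first rectangle, and $L_2>Y^*$ for the
other two. Hence $X>Y$ throughout Case 4, and the proof is complete.
\end{proof}

\section{The farthest convex shape}\label{sec3}
\subsection{Introduction}
The $L^2$ distance of McClure and Vitale \cite{MV} is
$$d_2(K,C)=\Big(\int_0^{2\pi}(h_K-h_C)^2\,d\te\Big)^{1/2}.$$
We define $d_*(K,C)$ as the minimum of $d_2(K',C)$ over all images $K'$ of $K$
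under rotations and translations. A translation changes only the first
harmonic of the support function, so the best translation makes the Steiner
points coincide (see \cite{Arn,Gro}). For $K,C\in\A$, formula \eqref{fourier}
and Parseval's relation then give
\begin{equation}\label{dJ}
d_*(K,C)^2=\frac\pi{250}\min_\alpha\sum_{k\ge2}w_k|R_ke^{ik\alpha}-C_k|^2
=\frac\pi{250}\big(E(C)+J(K)\big).
\end{equation}
We call a maximizer of $d_*(\cdot,C)$ in $\A$ a {\it farthest shape} from $C$.
One exists, since $\A$ is compact by the Blaschke selection theorem and $d_*$
is continuous. As $d_*(B,C)^2=\frac\pi{250}E(C)$, Theorem \ref{main} takes the
following geometric form.

\begin{theorem}\label{geom}
For all $K,C\in\A$,
$$d_*(K,C)^2\le\max\big\{d_*(\Sigma,C)^2,\ d_*(\Delta,C)^2,\
d_*(B,C)^2+d_*(B,Q)^2\big\}.$$
The inequality is strict unless $K$ is a needle, an equilateral triangle or a
square.
\end{theorem}

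We shall see that each of the three terms on the right is, for suitable $C$,
the exact maximum of the left side.

\begin{remark}
The results of this section remain true if reflections are allowed as well.
This can only decrease $d_*(K,C)$, and it has no effect when one of the sets
has an axis of symmetry.
\end{remark}

\subsection{The shape farthest from a given set}
\begin{theorem}\label{far}
Let $C\in\A$ satisfy $|C_2|\le0.45$ or $|C_3|\le0.31$. Then every farthest
shape from $C$ is a needle or an equilateral triangle. This applies to every
set with a nontrivial rotational symmetry, including central symmetry.
Moreover:
\begin{enumerate}
\item if $C$ has constant width, or a rotational symmetry of order at least
three, the farthest shape is the needle;
\item if $|C_2|\ge0.84$, in particular if $C$ is close enough to a needle, the
farthest shape is the equilateral triangle.
\end{enumerate}
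\end{theorem}
\begin{proof}
By \eqref{Nn},
\begin{equation}\label{Jn}
2w_n(1-|C_n|)-E_n\le J(\Pi_n)\le3E_n-2w_n(1+|C_n|).
\end{equation}
So $|C_2|\le0.45$ implies $J(\Sigma)>5.3>E_4$, and $|C_3|\le0.31$ implies
$J(\Delta)>4.8>E_4$. Since $J(Q)\le E_4$, the first assertion follows from
Theorem \ref{main}.

If $C$ has a rotational symmetry of order $n\ge2$, then $C_k=0$ unless $n$
divides $k$, so $C_2=0$ or $C_3=0$. In case 1 we have $C_2=0$, and hence
$J(\Sigma)>105>E_3\ge J(\Delta)$. In case 2, \eqref{m34} gives $|C_3|<0.3$,
and \eqref{Jn} gives $J(\Sigma)<0<J(\Delta)$.
\end{proof}

\begin{remark}
Let $C$ be a rectangle with sides $a\ge b$, and put $x=(a-b)/(a+b)$. In a
suitable position its odd moments vanish, and $C_{2j}$ equals $x$ for odd $j$
and $1$ for even $j$. Hence
$$J(\Sigma)=E_2-2E_4-2x(E_2-E_4),\qquad
J(\Delta)=E_3-2E_{12}-2x(E_6-E_{12}).$$
As the rectangle lengthens, its farthest shape jumps from the needle to the
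equilateral triangle at $a/b\approx2.38$.
\end{remark}

The hypothesis of Theorem \ref{far} cannot be dropped, even if arbitrary
triangles are allowed in the conclusion.

\begin{proposition}
There is a set $C\in\A$, bounded by three circular arcs, whose only farthest
shape is the square.
\end{proposition}
\begin{proof}
Let $a=\arcsin(1/\sqrt8)$. On $[-\pi,\pi]$, let the radius of curvature
$h_C''+h_C$ equal $4$ where $|\te|<a$ or $3\pi/4<|\te|<\pi-a$, and $0$
elsewhere. Its integral is $2\pi$, and
$$C_k=\frac4{\pi k}\Big(\big(1-(-1)^k\big)\sin ka-\sin\frac{3\pi k}4\Big).$$
Thus $C_1=0$, so this defines a set $C\in\A$. Also $C_2=2/\pi$,
$C_3=\sqrt2/\pi$, and $C_{4j}=0$ for all $j\ge1$. The last property gives
$J(Q)=E_4$. By \eqref{Jn}, $J(\Sigma)<0$ and $J(\Delta)<4.76<E_4$. Theorem
\ref{main} now shows that $J(K)<E_4$ for every $K$ other than a square.
\end{proof}

\subsection{The two least congruent convex sets}
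We can now answer the question of the Introduction.

\begin{theorem}\label{diam}
Any two plane convex sets $K$ and $C$ of perimeter $2\pi$ satisfy
$$d_*(K,C)^2\le\frac{19\pi^3}{108}-\frac{2\pi^2}{3\sqrt3}\,.$$
Equality holds if and only if one of them is a needle and the other is an
equilateral triangle.
\end{theorem}
\begin{proof}
We may assume $K,C\in\A$. Write $\rho=\frac{250}\pi d_*^2$. The needle and the
equilateral triangle share only the frequencies divisible by $6$, so
$$\Lambda:=\rho(\Sigma,\Delta)=E_2+E_3-2E_6>131>E_2+E_4 .$$
By \eqref{En}, $\frac\pi{250}\Lambda$ is the constant in the statement.

Apply Theorem \ref{geom} with $C$ as the variable set, and with $B$, $\Sigma$
and $\Delta$ in turn as the fixed set. This gives $E(C)\le E_2$ and
$$\rho(C,\Sigma)\le\max\{\Lambda,E_2+E_4\}=\Lambda,\qquad
\rho(C,\Delta)\le\max\{\Lambda,E_3+E_4\}=\Lambda .$$
Equality in either inequality forces $C$ to be a needle, an equilateral
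triangle or a square. The square is excluded, because
$\rho(Q,\Pi_n)\le E_4+E_n<\Lambda$. So the first is an equality only for the
equilateral triangle, and the second only for the needle.

One more application of Theorem \ref{geom} gives
$$\rho(K,C)\le\max\{\rho(\Sigma,C),\ \rho(\Delta,C),\ E_2+E_4\}\le\Lambda .$$
If equality holds, then $C$ is a needle or an equilateral triangle. By the
equality cases just found, $K$ is the other one.
\end{proof}

\begin{remark}
For sets of perimeter $P$, the largest value of $d_*$ is therefore about
$0.2048\,P$. The needle and the disc are at distance about $0.1929\,P$.
\end{remark}

\begin{remark}\label{open}
When $|C_2|>0.45$ and $|C_3|>0.31$, Theorem \ref{geom} bounds the distance to
the farthest shape but does not always identify it, and further shapes do
occur. For the triangle with sides in the ratio $5:5:2$ one has
$C_k=(1+5\cos k\beta)/6$, where $\cos\beta=-1/5$. Thus $|C_2|=0.6$,
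$|C_3|=0.64$, $|C_4|=0.744$ and $|C_6|<0.13$. By \eqref{Jn}, $J$ is negative
at $\Sigma$, $\Delta$ and $Q$, and positive at the regular hexagon. We do not
know whether the farthest shape from every convex set is a regular polygon.
\end{remark}

\begin{thebibliography}{9}
\bibitem{Arn} R. Arnold, Zur $L^2$-Bestapproximation eines konvexen K\"orpers
durch einen bewegten konvexen K\"orper, {\it Monatsh. Math.} 108 (1989).

\bibitem{Car} F. Carlson, Sur les coefficients d'une fonction born\'ee dans le
cercle unit\'e, {\it Ark. Mat. Astr. Fys.} 27A (1940), no.~1.

\bibitem{CK} H. Cohn and A. Kumar, Universally optimal distribution of points
on spheres, {\it J. Amer. Math. Soc.} 20 (2007), 99--148.

\bibitem{Gro} H. Groemer, {\it Geometric Applications of Fourier Series and
Spherical Harmonics}, Cambridge University Press, 1996.

\bibitem{HH} E. M. Harrell II and A. Henrot, On the maximization of a class of
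functionals on convex regions, and the characterization of the farthest convex
set, {\it Mathematika} 56 (2010); arXiv:0905.1464.

\bibitem{LS} M. Lassak and S. J. Szarek, Banach--Mazur distance and related
methods of comparing convex bodies, arXiv:2611.21947.

\bibitem{MV} D. E. McClure and R. A. Vitale, Polygonal approximation of plane
convex bodies, {\it J. Math. Anal. Appl.} 51 (1975), 326--358.

\bibitem{McM} P. McMullen, The Hausdorff distance between compact convex sets,
{\it Mathematika} 31 (1984), 76--82.

\bibitem{Yud} V. A. Yudin, The minimum of potential energy of a system of
point charges, {\it Discrete Math. Appl.} 3 (1993), 75--81.
\end{thebibliography}

\end{document}
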